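# High-Multiplicity Fair Allocation: How Many Copies Reconcile Envy-Freeness and Pareto-Efficiency?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n$ agents with additive utilities in $\{0,\dots,U\}$ and $N$ indivisible items of $m$ types. We prove that an envy-free Pareto-efficient allocation exists, and can be computed in polynomial time, whenever every multiplicity is divisible by $\operatorname{lcm}(1,\dots,n)$ and is at least $\operatorname{poly}(n,m,U)\cdot\sqrt N$. The exponent $1/2$ in this statement cannot be lowered, whatever the polynomial. Without divisibility, the same number of copies suffices if up to $n-1$ items may be discarded first. For fractional Pareto-efficiency, with divisibility and no discarding, the threshold is exponential: $\operatorname{poly}(n,m,U)\cdot U^{\min(n,m)}$ copies per type suffice, while for fixed $n=m\ge4$ there are counterexamples in which all multiplicities are $\Theta(U^{n-3})$.

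**Keywords:** fair division; indivisible items; high multiplicity; efficient envy-free allocation; market equilibrium

## 1 Introduction

Many allocation tasks involve few kinds of goods but many units of each, such as the stock of a warehouse or the shares in an estate. In this *high-multiplicity* setting, every item type comes with a number of copies, and every agent reports a non-negative utility for each type. An allocation is *envy-free* if nobody prefers another agent's bundle. It is *Pareto-efficient* if no reallocation helps one agent without hurting another. We call an allocation with both properties an *EEF allocation*.

EEF allocations need not exist, and deciding their existence is $\Sigma_2^p$-complete for additive utilities [15]. Bredereck, Kaczmarczyk, Knop, and Niedermeier [6] used parametric integer programming to obtain fixed-parameter tractability in the number of agents plus the number of item types. Their theorem restricts the size of the utilities but lets the multiplicities be encoded in binary. It thus targets instances whose multiplicities dwarf all other numbers.

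We ask what the answer to the decision problem is in that regime. *How many copies of each type guarantee that an EEF allocation exists?*

For divisible items, a market equilibrium with equal budgets is envy-free and efficient [16], so one may hope that many copies suffice. However, an equilibrium can leave an agent exactly or almost indifferent between two bundles. Rounding then creates envy, and repairing the envy can destroy efficiency. Some arithmetic condition is also unavoidable: if $h$ agents want only one type and nobody else wants it, then its multiplicity must be divisible by $h$.

**Our Contribution.** Let there be $n$ agents, $m$ types, and $N$ items in total, with integer utilities between $0$ and $U$.

Our main result (Theorem 1) is that $\operatorname{poly}(n,m,U)\sqrt N$ copies of each type suffice, provided that all multiplicities are divisible by $\operatorname{lcm}(1,\dots,n)$. Without divisibility, an EEF allocation exists after discarding at most $n-1$ items in total. In particular, if all multiplicities are equal, then the size threshold is polynomial in $n$, $m$, and $U$. We do not assume that the agents have distinct preferences. The allocation is computed in time polynomial in the binary input length, for unbounded $n$ and $m$.

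It may seem odd that the number of copies needed of one type should depend on the supply of the others. We show that it does: without discarding, $\sqrt N$ cannot be replaced by $N^{1/2-\delta}$ for any $\delta>0$, regardless of the polynomial factor (Theorem 2).

Theorem 1 also gives a threshold independent of $N$, namely $\operatorname{poly}(n,m,U)\,U^{\min(n,m)}$. Above it, the allocation is not even dominated by a fractional one. For this stronger efficiency notion, again without discarding, the exponent of $U$ is optimal up to an additive constant when $n=m$ (Theorem 3).

### 1.1 Related Work

**Deciding Existence.** Bouveret and Lang [4] and de Keijzer et al. [15] determined the classical complexity of the problem; see Bu and Tao [7] for recent results. Bliem et al. [3] and Bredereck et al. [5, 6] studied its parameterized complexity.

**Existence with Many Items.** Gorantla et al. [12] showed that complete envy-free allocations exist when all multiplicities are large and satisfy a divisibility condition. Gagushin et al. [11] gave explicit thresholds. These guarantees do not include Pareto-efficiency.

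Igarashi et al. [14] studied repeated allocation, which corresponds to equal multiplicities. They obtain EEF allocations for two agents and an even number of copies, and for any number of agents when the number of copies may be chosen freely. They also show that no prescribed number of copies works for all utilities. For random utilities, EEF allocations exist with high probability once there are enough items [1, 9].

**Perturbed Market Equilibria.** Closest to our technique is a theorem of Zeng and Psomas [17]. By exchanging items and shifting budgets along a graph of indifferences, they construct an efficient fractional allocation in which any two agents either have identical bundles or strictly prefer their own. Scaling and rounding it gives the conclusion of Theorem 1 for large multiples of any fixed multiplicity vector, with a threshold depending on that vector. This route always yields fractional Pareto-efficiency, so by Theorem 3 it cannot give a polynomial threshold.

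Our first two steps are modeled on their operations. We apply them to near-indifferences and give up a controlled amount of fractional efficiency. We then recover exact efficiency from integrality, an idea used by Barman et al. [2]. We also use the longest-path payments known from fair division with subsidies [13], and our rounding starts like that of [11, 12].

### 1.2 Organization

Section 2 fixes notation, and Section 3 collects four lemmas. Section 4 states and proves the existence theorem. Section 5 contains the lower bounds, and Section 6 lists open questions.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and $L_n=\operatorname{lcm}(1,\dots,n)$.

### 2.1 Allocations, Envy-Freeness, and Efficiency

An instance has $n$ agents and $m$ item types. Type $j$ has multiplicity $s_j\ge1$. Agent $a$ has utility $u_a(j)\in\{0,\dots,U\}$ for each copy of $j$, where $U\ge1$. We put
$$N=\sum_j s_j,\qquad s_{\min}=\min_j s_j,\qquad r=\min(n,m),\qquad Q=10\,nmU .$$

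A *fractional allocation* $x$ gives each agent $a$ a bundle $x_a\in\mathbb R^m_{\ge0}$ such that $\sum_a x_a\le s$. It is *complete* if equality holds, and it is an *allocation* if it is integral. Agent $a$ *holds* type $j$ if $x_{aj}>0$.

**Definition 1.** An allocation $x$ is *envy-free* if $u_a\cdot x_a\ge u_a\cdot x_b$ for all agents $a,b$.

**Definition 2.** We say that $x'$ *dominates* $x$ if $u_a\cdot x'_a\ge u_a\cdot x_a$ for all $a$, with at least one strict inequality. An allocation is *Pareto-efficient* if no allocation dominates it. It is *fractionally Pareto-efficient* if no fractional allocation dominates it.

When items are discarded, efficiency refers to the instance formed by the remaining items.

### 2.2 Market Equilibria

We use the existence and polynomial-time computability of equilibria in linear Fisher markets with equal budgets.

**Proposition 1** ([8, 10]). *Suppose that every agent values some type and every type is valued by some agent. In polynomial time one can compute a complete fractional allocation $x^0$, prices $p_j>0$, weights $w_a>0$, and a budget $B$, all rational, such that $p\cdot x^0_a=B$ and $w_au_a(j)\le p_j$ for all $a$ and $j$, with equality in the latter whenever $x^0_{aj}>0$.*

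We scale so that $\max_jp_j=1$. Since $nB=p\cdot s$ and $B=w_a\,u_a\cdot x^0_a$, and since every agent has some utility of at least $1$,
$$B\ge s_{\min}/n\qquad\text{and}\qquad B/(UN)\le w_a\le1. \tag{1}$$

## 3 Preparation for the Main Result

Fix an equilibrium as in Proposition 1, and let $v_a=w_au_a$. The *worth* of a bundle is its total price. The *gap* of agent $a$ on type $j$ is
$$g_{aj}=1-v_a(j)/p_j\in[0,1].$$
For a fractional allocation $x$, define
$$D_x(a,b)=\sum_j g_{aj}\,p_j\,x_{bj},\qquad W(x)=\sum_aD_x(a,a).$$
We call $W(x)$ the *waste* of $x$; note that $W(x^0)=0$. The *margin* of $a$ over $b$ is
$$\sigma_x(a,b)=v_a\cdot(x_a-x_b)=p\cdot x_a-p\cdot x_b+D_x(a,b)-D_x(a,a). \tag{2}$$

Small waste or small gaps certify efficiency.

**Lemma 1.** *Let $z$ be an allocation, and discard the items that it leaves unallocated.*

1. *If $W(z)<B/(UN)$, then $z$ is Pareto-efficient.*
2. *If $\gamma<U^{-r}/(2r)$ and $g_{aj}\le\gamma$ whenever $z_{aj}>0$, then $z$ is fractionally Pareto-efficient.*

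*Proof.* For the first part, every allocation $z'$ of the remaining items satisfies
$$\sum_av_a\cdot z'_a\le\sum_ap\cdot z_a=\sum_av_a\cdot z_a+W(z).$$
If $z'$ dominates $z$, then some agent's utility rises by at least $1$. Hence $W(z)\ge\min_aw_a\ge B/(UN)$.

For the second part, it suffices to find positive $w'_a$ and $p'_j$ with $w'_au_a(j)\le p'_j$, and with equality whenever $z_{aj}>0$. Then $z$ maximizes $\sum_aw'_a\,u_a\cdot z_a$ over all fractional allocations.

After taking logarithms, these conditions are difference constraints. If they are infeasible, then a simple cycle witnesses this. That is, there are agents $a_1,\dots,a_\ell$ and types $j_1,\dots,j_\ell$ with $\ell\le r$ such that $a_i$ holds $j_i$ and, with cyclic indices,
$$\prod_iu_{a_{i+1}}(j_i)>\prod_iu_{a_i}(j_i).$$
Both sides are positive integers of size at most $U^r$, so their ratio is at least $1+U^{-r}$. But the ratio equals
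$$\prod_i\frac{1-g_{a_{i+1}j_i}}{1-g_{a_ij_i}}\le(1-\gamma)^{-r}\le1+2r\gamma<1+U^{-r}.\qquad\square$$

Cycles with only two agents and two types are controlled already by polynomially small gaps. This is what keeps our bounds polynomial.

**Lemma 2.** *Let $a,b$ be agents and $j,k$ types with $g_{ak},g_{bk},g_{bj}\le Q^{-2}$. Then*
$$u_a(j)/u_a(k)\le u_b(j)/u_b(k).$$
*Equality holds if also $g_{aj}\le Q^{-2}$. Whenever equality holds, $g_{aj}\le g_{ak}+g_{bj}$.*

*Proof.* We have
$$\frac{u_a(j)u_b(k)}{u_a(k)u_b(j)}=\frac{(1-g_{aj})(1-g_{bk})}{(1-g_{ak})(1-g_{bj})}\le(1-Q^{-2})^{-2}<1+U^{-2}.$$
The left side has denominator at most $U^2$, so it is at most $1$. If $g_{aj}\le Q^{-2}$, then swapping $a$ and $b$ gives the reverse inequality. If the ratio is $1$, then $1-g_{aj}\ge(1-g_{ak})(1-g_{bj})\ge1-g_{ak}-g_{bj}$. $\square$

The next lemma tells us how to shift budgets along a digraph.

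**Lemma 3.** *For a digraph on $n$ vertices, one can compute in polynomial time arc values $\lambda_{ab}\ge0$ with the following properties, where $\pi_a=\sum_b\lambda_{ab}-\sum_b\lambda_{ba}$.*

- *The vector $\pi$ is constant on each strongly connected component.*
- *We have $\pi_a-\pi_b\ge1$ for each arc $(a,b)$ between different components.*
- *At each vertex, the incoming values and the outgoing values each sum to at most $n^2$.*

*Proof.* Require $\pi_a-\pi_b\ge1$ on arcs between components and $\pi_a-\pi_b\ge0$ on all other arcs. Every solution is constant on components. A topological ordering of the components gives a solution with entries in $[0,n]$, so the solution $\pi$ of minimum Euclidean norm has $\|\pi\|_1\le n^2$.

By the optimality conditions, $\pi$ is a non-negative combination of the constraint vectors. Its coefficients form a flow $\lambda$ with net outflow $\pi$. After canceling directed cycles, $\lambda$ decomposes into simple paths of total value $\|\pi\|_1/2$. This proves existence. All the properties are linear in $\lambda$, so linear programming finds such values. $\square$

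**Lemma 4.** *Let $c_1,\dots,c_h$ be positive integers, and let $R\ge0$ be a multiple of their greatest common divisor. In polynomial time one can find $e\in\mathbb Z^h$ with $c\cdot e=R$ and $\|e\|_\infty\le\max(R,\sum_ic_i)$.*

*Proof.* Take a solution from the Euclidean algorithm. Reduce $e_2,\dots,e_h$ modulo $c_1$ into $[0,c_1)$, and adjust $e_1$ accordingly. Then $-\sum_ic_i\le e_1\le R$. $\square$

## 4 Finding EEF Allocations via Perturbed Equilibria

We perturb the equilibrium until any two agents either have the same bundle or prefer their own by a wide margin. Such a fractional allocation can be rounded without creating envy.

The perturbation moves items of total worth $Q^{O(1)}$, and only to agents whose gap on them is at most $Q^{O(1)}/B$. The waste is therefore $Q^{O(1)}/B$, while Lemma 1 tolerates waste up to $B/(UN)$. Comparing these two quantities produces the square root.

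**Theorem 1.** *Consider an instance with utilities in $\{0,\dots,U\}$ that satisfies*
$$\text{(a)}\ \ s_{\min}\ge Q^{13}\sqrt N\qquad\text{or}\qquad\text{(b)}\ \ s_{\min}\ge Q^{24}\,U^{r}.$$
*In polynomial time one can choose at most $n-1$ items to discard and compute an EEF allocation of the remaining items. If $L_n$ divides every multiplicity, then nothing is discarded. Under (b), the allocation is fractionally Pareto-efficient.*

If all multiplicities equal $t$, then (a) reads $t\ge mQ^{26}$.

### 4.1 Proving the Result

Agents who value nothing may be ignored, and types that nobody values may be assigned arbitrarily. Removing both preserves the hypotheses, so Proposition 1 applies.

Since $N\ge s_{\min}$, either hypothesis gives $s_{\min}\ge Q^{24}$, and hence $B\ge Q^{23}$. Put
$$\varepsilon=Q^9/B,\qquad\gamma=Q^{10}/B,\qquad\text{so that}\qquad2n\varepsilon\le\gamma\le Q^{-13}.$$

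We modify $x^0$ by transfers between agents. Each step will obey the following rule.

> **(T)** Every receiver has gap at most $2n\varepsilon$ on what she receives, and the total worth transferred so far is at most $Q^{13}/2$.

Every intermediate fractional allocation $x$ is then complete and satisfies
$$W(x)\le Q^{23}/(2B)\le1. \tag{3}$$

For each agent $a$, fix a *main type* $k_a$ of which she holds worth at least $B/m$ in $x^0$. Note that $g_{ak_a}=0$.

**Step 1: Creating Common Currencies.** Let $G$ be the digraph on the agents with an arc $(a,b)$, for $a\ne b$, whenever $g_{ak_b}\le n\varepsilon$. For every arc that lies on a directed cycle, choose one simple cycle through it. Along each arc $(a,b)$ of each chosen cycle, transfer type $k_b$ of worth $Q^{10}$ from $b$ to $a$. Call the result $x^1$.

The total worth transferred is at most $n^3Q^{10}$. Each agent gives away only her main type, of worth at most $n^2Q^{10}\le B/(2m)$. Hence $x^1$ has the following properties.

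- Every bundle has worth $B$.
- Every agent $b$ holds worth at least $B/(2m)$ of $k_b$.
- If $a=b$, or if $(a,b)$ lies on a cycle of $G$, then $a$ holds worth at least $Q^{10}$ of $k_b$.

Now let $H$ have an arc $(a,b)$, for $a\ne b$, whenever $D_{x^1}(a,b)\le Q^8$. For such an arc,
$$g_{ak_b}\le2mQ^8/B\le\varepsilon, \tag{4}$$
so $H$ is a subgraph of $G$. We call the strongly connected components of $H$ *clusters*. In each cluster, fix a member $c$, and call $k=k_c$ the *currency* of the cluster.

**Lemma 5.** *Every member $a$ of a cluster with currency $k$ has $g_{ak}\le n\varepsilon$ and holds worth at least $Q^{10}$ of $k$ in $x^1$.*

*Proof.* We use induction on the distance $\ell<n$ from $a$ to $c$ in $H$, with the sharper bound $g_{ak}\le\ell\varepsilon$. The case $a=c$ is clear.

Otherwise, let $(a,b)$ be the first arc of a shortest path to $c$. By induction, $g_{bk}\le(\ell-1)\varepsilon$, and $b$ holds worth at least $Q^{10}$ of $k$. As $D_{x^1}(a,b)\le Q^8$, it follows that $g_{ak}\le Q^{-2}$. Together with (4), this shows that all four gaps of $a$ and $b$ on $k$ and $k_b$ are at most $Q^{-2}$. Lemma 2 yields
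$$g_{ak}\le g_{ak_b}+g_{bk}\le\ell\varepsilon.$$
Thus $(a,c)$ is an arc of $G$. It lies on a cycle because $c$ reaches $a$ in $H$. Hence $a$ holds worth at least $Q^{10}$ of $k$. $\square$

**Step 2: Separating the Clusters.** Apply Lemma 3 to $H$. For each arc $(a,b)$ of $H$, transfer type $k_b$ of worth $Q^6\lambda_{ab}$ from $b$ to $a$. Call the result $x^2$.

By (4), the receivers have gap at most $\varepsilon$. Each agent gives and receives worth at most $n^2Q^6$. Since $B/(2m)-n^2Q^6\ge Q^{10}$, the transfers are feasible and Lemma 5 remains true for $x^2$. Every agent has gap at most $n\varepsilon$ on everything she holds.

The bundle of $a$ now has worth $B+Q^6\pi_a$. We claim that
$$\sigma_{x^2}(a,b)\ge\begin{cases}-1&\text{if $a$ and $b$ are in the same cluster,}\\ Q^6-1&\text{otherwise.}\end{cases} \tag{5}$$
If $a$ and $b$ are in the same cluster, or if $(a,b)$ is an arc of $H$, this follows from (2), (3), and Lemma 3. In the remaining case, $\sigma_{x^1}(a,b)\ge Q^8-1$, and Step 2 lowers this margin by at most $2n^2Q^6\le Q^8-Q^6$.

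**Step 3: Separating Agents Within a Cluster.** Consider a cluster $C$ with currency $k$, and let $J$ be the set of types held by its members in $x^2$. For $a\in C$, define
$$\hat v_a=\frac{v_a}{1-g_{ak}}=\frac{p_k\,u_a}{u_a(k)},\qquad q_j=\max_{b\in C}\hat v_b(j),\qquad M_a=\{j\in J:\hat v_a(j)=q_j\}.$$
Under $\hat v$, every member values the currency at its price, so $k\in M_a$.

Apply Lemma 2 with $b$ a member holding $j$. It shows that every type held by a member $b$ belongs to $M_b$, and that $g_{aj}\le2n\varepsilon$ for all $j\in M_a$. Moreover, distinct fractions with denominators at most $U$ differ by at least $U^{-2}$. Therefore
$$\hat v_a(j)\le q_j-p_k/U^2\qquad\text{for }j\in J\setminus M_a. \tag{6}$$

Define the sets $M_a$ in this way in all clusters. For each type $j$, choose an agent holding at least $s_j/n$ copies. Let her give $Q^4$ copies to every other agent $a$ with $j\in M_a$. In the result $x^3$, each agent $a$ holds exactly the types in $M_a$, with at least $Q^4$ copies of each. The worth transferred is at most $nmQ^4$. Each entry changes by at most $nQ^4$, so each margin changes by at most $2nmQ^4\le Q^5/5$.

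Next, the members of each cluster $C$ make payments in its currency $k$. Write $\hat\sigma(a,b)=\hat v_a\cdot(x^3_a-x^3_b)$. We seek numbers $\tau_a$ with
$$\tau_a-\tau_b\ \ge\ p_kQ^2\,|M_a\triangle M_b|-\hat\sigma(a,b)\qquad\text{for all }a,b\in C. \tag{7}$$
By (6) and $Q^4/U^2\ge2Q^2$,
$$\hat\sigma(a,b)\ge q\cdot x^3_a-q\cdot x^3_b+2p_kQ^2\,|M_b\setminus M_a|.$$
Since $|M_a|-|M_b|+2|M_b\setminus M_a|=|M_a\triangle M_b|$, the choice $\tau_a=p_kQ^2|M_a|-q\cdot x^3_a$ satisfies (7).

We need a small solution. Regard the right side of (7) as the length of an arc $(a,b)$. Since (7) is feasible, no cycle has positive length. By (5) and the bound on the change of margins, $\hat\sigma(a,b)\ge-Q^5/2$, so every arc has length at most $Q^5$. Let $\tau_a$ be the maximum length of a possibly empty path starting at $a$, and then subtract the mean of these numbers. This gives a solution of (7) with $\sum_{a\in C}\tau_a=0$ and $|\tau_a|\le nQ^5$.

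In every cluster, add currency of worth $\tau_a$ to the bundle of each member $a$. Call the result $x^4$. Everybody retains currency of worth at least $Q^{10}-nQ^4-nQ^5$, and hence at least $Q^4$ copies. The total worth transferred in all steps is at most
$$n^3Q^{10}+n^3Q^6+nmQ^4+n^2Q^5\le Q^{13}/2,$$
as rule (T) requires.

Within a cluster, (7) and $u_a(k)\ge1$ give
$$u_a\cdot(x^4_a-x^4_b)\ge Q^2\,|M_a\triangle M_b|.$$
Between clusters, the margin is at least $Q^6-1-Q^5/5-2nQ^5\ge Q^2$. Since $w_a\le1$, we get $u_a\cdot(x^4_a-x^4_b)\ge Q^2$ for such pairs.

A *class* is a maximal set of agents in one cluster with the same set $M_a$. The members of a class have proportional utilities on this set and do not envy each other. Each of them therefore values all bundles of the class equally. Replace each bundle by the average bundle of its class. This changes nobody's utility, and hence it does not change the waste. An agent's value for a bundle of another class becomes an average of her previous values for that class. We have proved the following.

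**Lemma 6.** *One can compute a complete fractional allocation $x$ and a partition of the agents into classes such that:*

1. *members of a class have the same bundle, and positive proportional utilities on its support;*
2. *$u_a\cdot(x_a-x_b)\ge Q^2$ whenever $a$ and $b$ are in different classes;*
3. *if $x_{aj}>0$, then $x_{aj}\ge Q^4$ and $g_{aj}\le\gamma$;*
4. *$W(x)\le Q^{23}/(2B)$.*

**Step 4: Rounding.** First treat each type $j$ separately. Let $n_1,\dots,n_\ell$ be the sizes of the classes holding $j$, and let $\kappa$ be their greatest common divisor. Round all entries $x_{aj}$ down. This frees $R<n$ copies, where $R\equiv s_j\pmod\kappa$. By Lemma 4, write
$$R-(R\bmod\kappa)=\sum_in_ie_i\qquad\text{with }|e_i|\le n.$$
Add $e_i$ copies to each member of the $i$-th class. Put the remaining $R\bmod\kappa$ copies into the *surplus* of one of these classes. If $L_n$ divides all multiplicities, then all surpluses are empty and the rounding is finished.

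Otherwise, consider a class of size $h$ with support $M$ and surplus $y$. The entries of $y$ are smaller than $n$. Let $c\in[U]^M$ be the integer vector with greatest common divisor $1$ that is proportional to the members' utilities on $M$.

There is a sub-multiset $y'$ of $y$ with at most $h-1$ items and $c\cdot y'\equiv c\cdot y\pmod h$. To find it, start from $y$. While at least $h$ items remain, two prefix sums agree modulo $h$, so we can delete a nonempty set whose value is divisible by $h$.

Discard $y'$. The integer $R'=c\cdot(y-y')/h$ lies in $[0,nmU/h]$. Lemma 4 gives $e\in\mathbb Z^M$ with $c\cdot e=R'$ and $\|e\|_\infty\le nmU/h$. Add $e$ to the bundles of $h-1$ members, and add $y-y'-(h-1)e$ to the last bundle. Each bundle of the class gains exactly $R'$ under $c$. Over all classes, at most $n-1$ items are discarded.

Call the result $z$. Only positive entries of $x$ have changed, each by at most $1+2n+nmU\le Q$. So $z$ is an allocation with the same support as $x$. There is no envy within a class. Between classes, $u_a\cdot(x_a-x_b)$ has changed by at most $2mUQ\le Q^2$. Thus $z$ is envy-free.

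**Using Lemma 1.** We have $W(z)\le W(x)+\gamma\,nmQ\le Q^{23}/B$.

Under (a), inequality (1) gives $B^2\ge Q^{26}N/n^2>Q^{23}UN$. Hence $W(z)<B/(UN)$, and $z$ is Pareto-efficient.

Under (b), we have $B\ge Q^{23}U^r$. Hence $\gamma\le Q^{-13}U^{-r}<U^{-r}/(2r)$, and $z$ is fractionally Pareto-efficient.

The construction uses one equilibrium computation, one linear program, graph searches, longest paths in digraphs without positive cycles, and the Euclidean algorithm. All numbers have polynomial encoding length. This proves Theorem 1. $\square$

## 5 Limits of the Guarantee

The arithmetic conditions in Theorem 1 are best possible. If $n$ agents share a single type whose multiplicity is $-1$ modulo $n$, then $n-1$ items must be discarded. The example in the introduction shows that a modulus valid for all instances must be divisible by every $h\le n$.

We now turn to the size thresholds. **No items are discarded in this section.** Asymptotic notation refers to $X\to\infty$ with $d$ fixed. Both constructions use two products that are nearly equal.

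**Lemma 7.** *For fixed $d\ge2$ and every sufficiently large integer $X$, there are integers $\alpha_1,\dots,\alpha_d,\beta_1,\dots,\beta_d\in[X,2X]$ such that $\prod_i(\beta_i/\alpha_i)=1-\eta$ with $0<\eta\le X^{1-d}$.*

*Proof.* There are $\Omega(X/\log X)$ primes in $[X,2X]$. Their $d$-element subsets have $\Omega((X/\log X)^d)$ distinct products, all in $[X^d,(2X)^d]$. Two of these products differ by $O((\log X)^d)\le X$. $\square$

### 5.1 The Square Root Is Necessary

**Theorem 2.** *For fixed $d\ge3$ and every sufficiently large integer $X$, there is an instance with $m=2d$ types and $n=2d+1$ agents that has no EEF allocation, although all multiplicities are divisible by $L_n$ and*
$$U\le4X^3,\qquad s_{\min}\ge X^{d-2},\qquad N=O(X^{2d-2}).$$
*Consequently, for all $c>0$ and $0<\delta<1/2$, divisibility by $L_n$ and $s_{\min}\ge Q^cN^{1/2-\delta}$ do not guarantee an EEF allocation.*

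The consequence follows by choosing $d$ with $2\delta(d-1)>3c+1$. In the construction, a shortage worth half an item forces every agent on a long cycle to take items from her successor. Returning these items is a Pareto improvement.

**The Instance.** Take the numbers from Lemma 7, and define
$$P_1=1,\qquad P_{j+1}=P_j/\alpha_j,\qquad P_{d+j+1}=\beta_jP_{d+j}\qquad(j\in[d]).$$
Then $P_{m+1}=1-\eta$, and $(2X)^{-d}\le P_j\le1/X$ for $2\le j\le m$. We use $m+1$ as a second name for type $1$.

The agents are $0,1,\dots,m$. Agent $0$ values only type $1$. Agent $i\in[m]$ values

- type $i$ at $P_i$,
- type $i+1$ at $P_{i+1}$,
- type $i+2$ at $(1-1/X)P_{i+2}$, provided that $i<m$,

and all other types at zero. Among two or three consecutive numbers $P_j$, each is an integer multiple of the smallest, by a factor of at most $4X^2$. So each agent's utilities can be scaled to integers of size at most $4X^3$. We work with the unscaled values.

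Let $t=L_nX^{d-2}$, and note that $\eta t=o(1)$. Put $s_1=2t$. For $2\le j<m$, let $s_j$ be $t/P_j$ rounded down to a multiple of $L_n$. Let $s_m$ be $(t-\frac12)/P_m$, rounded in the same way. The stated bounds on $s_{\min}$ and $N$ hold, and
$$s_jP_j=t-o(1)\quad(2\le j<m),\qquad s_mP_m=t-\tfrac12-o(1).$$

**Constraints on an EEF Allocation.** Suppose that an EEF allocation exists. By efficiency, every item belongs to an agent who values it. Let $h$ be the number of items of agent $0$.

For $i\in[m]$, let $x_i,y_i,z_i$ be the numbers of copies of types $i,i+1,i+2$ held by agent $i$, multiplied by $P_i,P_{i+1},P_{i+2}$ respectively. Here we set $z_0=z_m=0$. The utility of agent $i$ is $S_i=x_i+y_i+(1-1/X)z_i$. Counting items gives
$$x_j+y_{j-1}+z_{j-2}=s_jP_j\quad(2\le j\le m),\qquad h+x_1+\frac{y_m+z_{m-1}}{1-\eta}=2t. \tag{8}$$
Envy-freeness gives
$$S_i\ge x_{i+1}+(1-1/X)\,y_{i+1}\quad(1\le i<m),\qquad S_m\ge h-o(1),\qquad h\ge x_1. \tag{9}$$

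*Claim A. Some $i\in[m]$ has $y_i<1$ and $z_i<1$.*

Put $\omega_j=1$ for $2\le j\le d+1$, and $\omega_j=1-\eta$ for $d+1<j\le m+1$. Each $\omega_j/P_j$ is an integer; call this many copies of type $j$ a *lot*. The lot of type $m+1$ is one copy of type $1$.

If the claim fails, then every agent $i\in[m]$ holds a lot of some type $j(i)\in\{i+1,i+2\}$, with $j(m)=m+1$. Let each agent $i<m$ pass her lot to agent $i+1$, who values it at $\omega_{j(i)}$. Let agent $m$ pass hers to agent $1$, who values it at $1$. Agent $i$ gives up value at most $\omega_{j(i)}$. Since $j(i)$ is non-decreasing and $\omega_j$ is non-increasing, nobody loses. The gains sum to at least $\eta>0$, contradicting efficiency.

*Claim B. If $1\le i<m$ and $x_{i+1}\ge1$, then $z_i\le1/X$.*

The number $\omega=\max(P_{i+1},P_{i+2})\le1$ is an integer multiple of both $P_{i+1}$ and $P_{i+2}$. If $z_i\ge\omega$, then agent $i$ can give $\omega/P_{i+2}$ copies of type $i+2$ to agent $i+1$ in exchange for $\omega/P_{i+1}$ copies of type $i+1$. Agent $i$ gains, and agent $i+1$ is indifferent. Hence $z_i<\omega$. As $z_i$ is a multiple of $P_{i+2}$, either $z_i=0$ or $z_i<P_{i+1}\le1/X$.

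*Claim C. For all $i\in[m]$, we have $x_i\ge t-O(1)$, $y_i=O(1)$, and $z_i=o(1)$.*

Take $i$ from Claim A. Since all items are allocated without envy, $S_i\ge(t-1)/n$, and thus $x_i\ge1$. By Claim B, or because $z_0=0$, we have $z_{i-1}\le1/X$. If $i<m$, then (8) gives $x_{i+1}\ge t-O(1)$. If $i=m$, then (8) and $h\ge x_1$ give $h\ge t-O(1)$, and (9) gives $x_m\ge t-O(1)$.

So some $j$ has $x_j\ge t-O(1)$. This property passes to the cyclic predecessor of $j$:

- If $j\ge2$, then $y_{j-1}=O(1)$ by (8) and $z_{j-1}\le1/X$ by Claim B. Now $S_{j-1}\ge x_j$ gives $x_{j-1}\ge t-O(1)$.
- If $j=1$, then $h\ge t-O(1)$, and so $y_m=O(1)$ by (8). Now (9) gives $x_m\ge t-O(1)$.

Going once around the cycle proves the claim, since $m$ is fixed.

**The Contradiction.** By Claim C, $S_i=x_i+y_i+o(1)$. By (9), the sequence $S_1,\dots,S_m,h$ is therefore non-increasing up to errors of $o(1)$. Adding the equations (8) yields
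$$h+S_1+\dots+S_m=(m+1)t-\tfrac12+o(1).$$
It follows that $h<t$. Both numbers are integers, so $x_1\le h\le t-1$. Hence $S_1+\dots+S_m\ge mt+\frac12-o(1)$. By monotonicity, every $i\in[m]$ satisfies
$$S_1+\dots+S_i\ge it+\frac{i}{2m}-o(1).$$
On the other hand, (8) gives
$$S_1+\dots+S_i=x_1+\sum_{j=2}^i(x_j+y_{j-1})+y_i+o(1)\le it-1+y_i+o(1).$$
Thus $y_i\ge1+\frac1{2m}-o(1)>1$ for every $i$. This contradicts Claim A and proves Theorem 2. $\square$

### 5.2 Fractional Efficiency Needs Exponentially Many Copies

**Theorem 3.** *For fixed $d\ge4$ and every sufficiently large integer $X$, there is an instance with $n=m=d$ and $U=2X$ that has no envy-free fractionally Pareto-efficient allocation, although all multiplicities are divisible by $L_n$ and are $\Theta(U^{d-3})$.*

*Proof.* Take the numbers from Lemma 7. Agent $i\in[d]$ values type $i$ at $\alpha_i$, type $i+1$ at $\beta_i$, and nothing else. Agents and types are indexed cyclically.

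Put $P_1=1$ and $P_{i+1}=P_i\beta_i/\alpha_i$ for $i\in[d]$. Then $P_{d+1}=1-\eta$, and all $P_i$ lie in $[2^{-d},2^d]$. After scaling, agent $i$ has the values $P_i$ and $P_{i+1}$.

Apply Dirichlet's simultaneous approximation theorem to the numbers $X^{d-3}/(L_nP_i)$ for $i\in[d]$. It gives a positive integer $\ell=O(1)$ and multiples $s_i$ of $L_n$ with
$$|P_is_i-\ell X^{d-3}|\le2^{-d-2}.$$
These are the multiplicities. Let $\Delta_i=P_is_i-P_{i+1}s_{i+1}$, where $s_{d+1}=s_1$. For large $X$,
$$\Delta_i<2^{-d}\le P_i\qquad\text{and}\qquad0<\sum_i\Delta_i=\eta s_1=O(X^{-2}).$$

Suppose that an allocation is envy-free and fractionally Pareto-efficient. Every item then belongs to an agent who values it. Let $y_i$ be the number of copies of type $i+1$ held by agent $i$.

If all $y_i$ are positive, choose a small $\omega>0$, and let each agent $i$ pass $\omega/P_{i+1}$ copies of type $i+1$ to agent $i+1$. Agent $1$ gains $\omega/(1-\eta)-\omega>0$, and the others are indifferent. This is impossible, so some $y_i$ is zero.

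If $y_i=0$, then agent $i+1$ holds all of type $i+1$. Since agent $i$ does not envy her, $P_iy_{i-1}\le\Delta_i$. This forces $y_{i-1}=0$ and $\Delta_i\ge0$. Continuing around the cycle shows that all $\Delta_i$ are non-negative.

However, $\Delta_i=(P_i/\alpha_i)(\alpha_is_i-\beta_is_{i+1})$, so each $\Delta_i$ is either zero or $\Omega(1/X)$. Their sum cannot be both positive and $O(X^{-2})$. $\square$

For $d\ge30$ and large $X$, these instances satisfy condition (a) of Theorem 1. They have EEF allocations, but each of these is dominated by a fractional allocation.

## 6 Conclusion

For non-negative additive utilities, having $\operatorname{poly}(n,m,U)\sqrt N$ copies of every type leaves divisibility as the only obstacle to an EEF allocation. Discarding at most $n-1$ items removes that obstacle too. When nothing may be discarded, the exponent $1/2$ is optimal.

Several questions remain. We did not optimize the powers of $Q$, and the stated constants are far too large for practical use. Our lower bounds do not cover discarding, so a threshold polynomial in $n$, $m$, and $U$ alone might suffice when $n-1$ items may be removed. We also do not know the complexity of deciding existence above the threshold when the divisibility condition fails. Finally, our proof does not treat negative utilities.
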